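\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Self-Tuned Window Overlapping:\\ A Fitted GARCH Filter Estimates the Vol-of-Vol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With fully overlapping windows, the realized variance of spot variance estimates (PSRV) is unbiased for the integrated vol-of-vol only if the window length is tuned to the unknown vol-of-vol. We prove that fitting a GARCH(1,1) recursion to the returns performs this tuning automatically. Let the variance $\nu$ be any positive continuous It\^o process that is not perfectly correlated with the price. No regularity of the vol-of-vol is needed. Then the uncorrected realized variance of the fitted path obeys a centered central limit theorem at the optimal rate $N^{1/4}$. The estimator is a sum of squares and has no tuning parameter. In particular, the ARCH coefficient of the Gaussian quasi-likelihood fit satisfies $2N\hat\alpha^2\to\langle\log\nu,\log\nu\rangle_T$. The method also estimates the leverage effect and the spot vol-of-vol, and it extends to noisy prices.
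\end{abstract}

\section{Introduction}

The variability of an asset's variance, or vol-of-vol, enters the calibration of stochastic volatility models, the pricing of variance risk and the measurement of the leverage effect. If $\nu$ is the spot variance of a log-price $p$, the quantity of interest on $[0,T]$ is the quadratic variation $\langle\nu,\nu\rangle_T=\int_0^T\xi(t)dt$. The data are the returns $r_i=p(t_i)-p(t_{i-1})$, where $t_i=i\delta_N$ and $\delta_N=T/N$.

The natural estimator is the pre-estimated spot-variance based realized variance (PSRV) of Barndorff-Nielsen and Veraart (2009): estimate $\nu$ on local windows and add up the squared increments. Estimation errors inflate this sum. The estimators of Vetter (2015) and Toscano et al.\ (2022) subtract an estimate of the inflation and reach the rate $N^{1/4}$, which cannot be improved (Hoffmann, 2002). Li et al.\ (2022) treat noisy prices, and Liu (2026) finds the rates under infinite-variation jumps. Bias-corrected estimators need a window or a cut-off whose best value depends on the vol-of-vol. They can also be negative, and their limit theory asks for some regularity of $\xi$.

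Toscano and Recchioni (2020), following simulations by Sanfelici et al.\ (2015), proposed to do without the subtraction. They let the windows overlap heavily. For a CIR variance without leverage, they showed that the leading bias vanishes when a window holds $\kappa\delta_N^{-1/2}$ returns, with
\begin{equation}\label{rule}
\kappa=2\nu/\sqrt{\xi},
\end{equation}
and they conjectured the same rule for the CKLS class. Outside a parametric model, (\ref{rule}) requires the quantity that one is trying to estimate. They therefore left the non-parametric problem open, along with the estimation of the spot vol-of-vol $\xi(t)$.

This paper removes the circularity. The starting point is an exact identity for exponential windows: up to a martingale and a boundary term, \emph{the error of the fully overlapping PSRV is a multiple of the derivative of the forecast loss with respect to the window}. The window that forecasts best in sample thus cancels the bias. Finding that window is what a GARCH(1,1) fit does, which suggests the following definitions.

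\begin{definition}\label{fit}\textbf{Fitted filter}

Let $R_1,\dots,R_N$ be variance proxies, the main example being $R_i=r_i^2/\delta_N$. For $\vartheta=(\omega,\alpha,\beta,\psi,h_0)$, set
\begin{equation}\label{garch}
h_i=\omega+\alpha R_i+\beta h_{i-1}+\psi r_i,\qquad \lambda:=1-\beta,\qquad \theta:=1-\alpha-\beta .
\end{equation}
Fix a closed convex cone $\mathcal C\subset[0,\infty)\times\mathbb R$. The parameter set $\Theta_N$ is given by $\alpha,\beta\in[0,1]$, $\omega,h_0\in[0,N]$, $(\omega,\theta)\in\mathcal C$, and either $\psi=0$ (\emph{symmetric filter}) or $|\psi|\le N$ (\emph{asymmetric filter}). The fit $\hat\vartheta$ is any measurable global minimizer over $\Theta_N$ of $\mathcal L(\vartheta)=\sum_{i=1}^NL(R_i,h_{i-1})$, where
\[
\text{(LS)}\quad L(R,h)=\tfrac12(R-h)^2,\ \ \phi(h):=1,\qquad\text{or}\qquad
\text{(QL)}\quad L(R,h)=\log h+R/h,\ \ \phi(h):=h^{-2}.
\]
Under (QL), $L=+\infty$ for $h\le0$. In both cases $\partial_hL=-\phi(h)(R-h)$.
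\end{definition}

\begin{definition}\label{st}\textbf{Self-tuned PSRV}

With $h$ evaluated at $\hat\vartheta$ and $\Delta h_i=h_i-h_{i-1}$, set
\[
PSRV_N:=\sum_{i=1}^N\phi(h_{i-1})(\Delta h_i)^2,\qquad LEV_N:=\sum_{i=1}^N\phi(h_{i-1})\,r_i\,\Delta h_i .
\]
\end{definition}

The symmetric filter is the GARCH(1,1) recursion of Bollerslev (1986), and it reduces to exponential smoothing when $\mathcal C=\{0\}$. The asymmetric filter is that of Sentana (1995). The bounds $N$ only serve to make $\Theta_N$ compact. Under (LS), $PSRV_N$ is the plain realized variance of the fitted path, and we show that it estimates $\langle\nu,\nu\rangle_T$. Under (QL), $\hat\vartheta$ is the Gaussian quasi-maximum likelihood estimator and the target is $\langle\log\nu,\log\nu\rangle_T$. The data are never assumed to come from a GARCH model or from its diffusion limit.

Three lines of earlier work are close. First, the optimality of exponential weights and the dependence of the best window on the vol-of-vol are classical: see Muth (1960), Nelson and Foster (1994), Foster and Nelson (1996) and Figueroa-L\'opez and Li (2020). There the vol-of-vol is an input for choosing the window. Here the fitted window measures it.

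Second, the diffusion limit of Nelson (1990) suggests reading diffusion parameters off a fitted GARCH-type model; see Fornari and Mele (2006) and Wu and He (2024), and Livieri and Palmari (2026) for related filters. Wang (2002) cautioned against this practice. For stochastic volatility data, Jensen and Lange (2010) proved that $(\hat\alpha,\hat\beta)\to(0,1)$. We know of no earlier result that gives the rate, the rescaled limit or the distribution of the fit in this setting.

Third, Xiu (2010), building on A\"it-Sahalia et al.\ (2005), showed that a misspecified MA(1) likelihood estimates the integrated variance of a noisy price. Our result is a counterpart one level higher, and the variance in Corollary \ref{qmle} has the same form as his. Here the noise is generated by the signal, the loss need not be quadratic, and the minimizer tends to a corner of the parameter set where its coordinates have different scales.

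\section{Outline of the paper}

Section \ref{prel} states the assumptions. It shows that an overlapping PSRV with a given window carries no first-order information on the vol-of-vol, and it presents the identity behind our method. Section \ref{res} contains the central limit theorem, the limits of the fitted coefficients, the extension to noise and a comparison with bias correction. Section \ref{concl} concludes. The proofs are in Appendix A. Appendix B gives a spot vol-of-vol estimator and feasible confidence intervals.

\section{Preliminary results}\label{prel}

We work on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),P)$ satisfying the usual conditions. We write $E_i=E[\,\cdot\,|\mathcal F_{t_i}]$, $x_i=x(t_i)$ for a process $x$, and $\Delta x_i=x_i-x_{i-1}$. An array $(a_i)$ is identified with the step process equal to $a_i$ on $(t_{i-1},t_i]$, and $\mathbb L^2:=L^2(dt\otimes P)$. Integrals without limits are over $[0,T]$.

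\begin{assumption}\label{A1}\textbf{Data-generating process}

The log-price and its spot variance satisfy
\[
dp=\mu\,dt+\sqrt{\nu}\,dW,\qquad d\nu=\tilde\mu\,dt+dM,\qquad d\langle M,M\rangle=\xi\,dt,\qquad d\langle M,p\rangle=\chi\,dt,
\]
where $W$ is a Brownian motion and $M$ is a continuous martingale. The processes $\mu,\tilde\mu,\xi,\chi,\nu$ and $1/\nu$ are progressively measurable and bounded.
\end{assumption}

As in Patton (2011), the proxies only need to be nearly unbiased. Their variance need not be known.

\begin{assumption}\label{A2}\textbf{Variance proxies}

$R_i$ is $\mathcal F_{t_i}$-measurable. With $u_i:=R_i-\nu_{i-1}$, $b_i:=E_{i-1}u_i$ and $\varepsilon_i:=u_i-b_i$:
\begin{itemize}
\item[(a)] $E_{i-1}|\varepsilon_i|^q\le C_q$ for all $q\ge1$, and $(E_{i-1}\varepsilon_i^2)$ converges in $\mathbb L^2$ to a process $v>0$;
\item[(b)] $|b_i|\le CN^{-1/2}$ and $E\sum_ib_i^2\to0$;
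\item[(c)] $E\sum_i(E_{i-1}[\varepsilon_i\Delta K_i])^2\to0$ for every square-integrable martingale $K$;
\item[(d)] under (QL) only, $P(\min_iR_i<N^{-C})\to0$ for some $C$.
\end{itemize}
\end{assumption}

\begin{lemma}\label{sq}
Under Assumption \ref{A1}, the proxies $R_i=r_i^2/\delta_N$ satisfy Assumption \ref{A2} with $v=2\nu^2$.
\end{lemma}
\begin{proof} See Appendix A.\end{proof}

The next result is a pathwise version of the bias expansion of Toscano and Recchioni (2020).

\begin{proposition}\label{echo}
Let Assumption \ref{A1} hold. Let $\hat\nu_i$ be the average of $r_j^2/\delta_N$ over $i-k_N<j\le i$, where $k_N\delta_N^{1/2}\to\kappa>0$. Then $\sum_{i>k_N}(\Delta\hat\nu_i)^2\to4\kappa^{-2}\int\nu^2dt$ in probability.
\end{proposition}
\begin{proof} See Appendix A.\end{proof}

The limit does not involve $\xi$. Over a short horizon, rule (\ref{rule}) therefore returns whatever value of $\xi$ was put into it, and all the information must come from the choice of the window. To see how the data can make this choice, define for every $\vartheta$
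\begin{gather*}
d_i=\nu_i-h_i,\qquad I_i=R_i-h_{i-1}=d_{i-1}+u_i,\qquad \ell_i=\omega-\theta h_{i-1},\qquad m_i=\Delta\nu_i-\psi r_i-\ell_i,\\
w_i=\beta w_{i-1}+\alpha I_i,\qquad z_i=\beta z_{i-1}+r_i,\qquad w_0=z_0=0,\qquad \tilde\lambda=\lambda+\alpha\beta .
\end{gather*}
Then $\Delta h_i=\alpha I_i+\psi r_i+\ell_i$. Moreover $w_i=\alpha\,\partial_\alpha h_i$ at fixed $\theta$, and $z_i=\partial_\psi h_i$.

\begin{lemma}\label{ident}
For every $\vartheta$ and every $i$,
\begin{align}
(\alpha I_i)^2+2\tilde\lambda w_{i-1}I_i&=m_i^2+2(d_{i-1}+\beta w_{i-1})m_i+2\lambda w_{i-1}u_i-\Delta(d^2+2dw)_i,\label{I1}\\
r_i\,\alpha I_i+\tilde\lambda z_{i-1}I_i&=r_im_i+\beta z_{i-1}m_i+d_{i-1}r_i+\lambda z_{i-1}u_i-\Delta(dz)_i.\label{I2}
\end{align}
\end{lemma}
\begin{proof} See Appendix A.\end{proof}

For exponential smoothing under (LS), summing (\ref{I1}) gives
\begin{multline}\label{key}
\sum_i(\Delta h_i)^2-\sum_i(\Delta\nu_i)^2=2\alpha^2(2-\alpha)\,\partial_\alpha\mathcal L\\
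+2\sum_i\big[(d_{i-1}+\beta w_{i-1})\Delta\nu_i+\alpha w_{i-1}u_i\big]+d_0^2-d_N^2-2d_Nw_N .
\end{multline}
In the absence of drifts the last sum is a martingale, whatever the leverage and however irregular $\xi$ may be. The first term on the right vanishes at an interior minimizer. The term $d_0^2$ shows why the initial value $h_0$ is fitted rather than fixed arbitrarily.

\section{Analytic results}\label{res}

From now on, all statements about $\hat\vartheta$ hold in restriction to the event
\[
\Omega_0:=\big\{\langle\nu,p\rangle_T^2<\langle\nu,\nu\rangle_T\,\langle p,p\rangle_T\big\}.
\]
Inside integrals, $\phi$ stands for $\phi(\nu(t))$. We write $MN(0,\Sigma)$ for a variable that is centered Gaussian with covariance $\Sigma$ conditionally on $\mathcal F$.

\subsection{The central limit theorem}

Set $\psi_*=0$ for the symmetric filter and $\psi_*=\int\phi\chi\,dt/\int\phi\nu\,dt$ for the asymmetric one. Define
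\[
\xi_*=\xi-2\psi_*\chi+\psi_*^2\nu,\qquad \chi_*=\chi-\psi_*\nu,\qquad
g_*=\Big(\frac{\int\phi\,\xi_*\,dt}{\int\phi\,v\,dt}\Big)^{1/2},\qquad v_*=g_*^2v,
\]
and
\begin{equation}\label{Sigma}
\Sigma=\frac1{g_*}\int\phi^2
\begin{pmatrix}5\xi_*^2+2\xi_*v_*+v_*^2&\chi_*(3\xi_*+v_*)\\[2pt] \chi_*(3\xi_*+v_*)&\nu(\xi_*+v_*)+\chi_*^2\end{pmatrix}dt .
\end{equation}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $(U^1,U^2)\sim MN(0,\Sigma)$. For either loss, either filter and any cone $\mathcal C$, as $N\to\infty$,
\[
\delta_N^{-1/4}\Big(PSRV_N-\int\phi(\nu)\,d\langle\nu,\nu\rangle\Big)\longrightarrow U^1+2\psi_*U^2\qquad\text{stably in law.}
\]
For the asymmetric filter, this holds jointly with
\[
\delta_N^{-1/4}\Big(LEV_N-\int\phi(\nu)\,d\langle\nu,p\rangle\Big)\longrightarrow U^2 .
\]
\end{theorem}
\begin{proof} See Appendix A.\end{proof}

\begin{remark}
For squared returns, and for the proxies of Section \ref{noise}, the usual localization (Jacod and Protter, 2012, Section 4.4.1) extends all results to positive continuous $\nu$ with locally bounded $\mu,\tilde\mu,\xi$. This covers the CKLS models with positive variance, multi-factor models and stochastic leverage. The processes $\xi$ and $\chi$ may be rough or discontinuous, and $\xi$ may vanish on part of the sample.
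\end{remark}

\begin{remark}
A\"it-Sahalia et al.\ (2013) showed that the correlation between returns and changes of estimated variance is biased towards zero at high frequencies. Wang and Mykland (2014) obtain a consistent leverage estimator through a window choice and a correction factor. For the asymmetric (LS) filter, neither is needed. The naive correlation $LEV_N/(PSRV_N\sum_i r_i^2)^{1/2}$, computed at the highest frequency, is $N^{1/4}$-consistent and always lies in $[-1,1]$. In the Heston model its limit is the correlation parameter.
\end{remark}

\subsection{What the fitted coefficients estimate}

\begin{theorem}\label{coef}
Under the assumptions of Theorem \ref{main}, in probability,
\[
\hat\alpha\,\delta_N^{-1/2}\to g_*,\qquad \hat\psi\to\psi_*,\qquad \hat h_0\to\nu(0),
\]
\[
\delta_N^{-1}\big(\hat\omega,\,1-\hat\alpha-\hat\beta\big)\to\operatorname*{arg\,min}_{y\in\mathcal C}\Big\{\int\phi\,(y_1-y_2\nu)^2dt-2\,y\cdot\mathcal B\Big\},
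\]
where, with $f(h):=\phi(h)(1,-h)$,
\[
\mathcal B=\int f(\nu)\,d\nu-\psi_*\int f(\nu)\,dp+\frac12\int f'(\nu)\big(\xi-v_*-\psi_*^2\nu\big)dt .
\]
\end{theorem}
\begin{proof} See Appendix A.\end{proof}

For the standard GARCH(1,1) fit, the vol-of-vol can be read from a single coefficient.

\begin{corollary}\label{qmle}
Let Assumption \ref{A1} hold. Fit the symmetric filter to $R_i=r_i^2/\delta_N$ under (QL), and let $V=\langle\log\nu,\log\nu\rangle_T$. Then, stably in law,
\[
N^{1/4}\big(2N\hat\alpha^2-V\big)\longrightarrow MN\Big(0,\ \sqrt{2/V}\,\Big(5T\int\frac{\xi^2}{\nu^4}\,dt+3V^2\Big)\Big).
\]
\end{corollary}
\begin{proof} See Appendix A.\end{proof}

\begin{remark}
If $\xi=\gamma^2\nu^2$, as in Nelson's diffusion, then $\hat\alpha\sqrt{2/\delta_N}$ estimates $\gamma$ at the optimal rate, whatever the drift. The last integral in $\mathcal B$ then vanishes. The rescaled drift coefficients thus converge to the maximum likelihood estimator, over $\mathcal C$, of a linear drift based on a continuous record of $\nu$. The drift remains impossible to estimate consistently on a fixed horizon, but this does not affect Theorem \ref{main}.
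\end{remark}

\subsection{The impact of noise}\label{noise}

Since Theorem \ref{main} does not use the variance of the proxies, noise only has to be removed from their mean.

\begin{assumption}\label{A3}\textbf{Data-generating process with microstructure noise}

We observe $p+\eta$ at the $n=NJ$ times $j\delta_N/J$, where $J\delta_N\to c\in(0,\infty)$. The variables $\eta(t)$ are i.i.d., centered, with variance $V_\eta$ and moments of all orders. They are independent of the filtration in Assumption \ref{A1}, which is then enlarged to make $\eta$ adapted.
\end{assumption}

We use pre-averaging (Jacod et al., 2009) with sine weights (Rei{\ss}, 2011). Let $\tilde r_{i,1},\dots,\tilde r_{i,J-1}$ be the increments of the $J$ observations in $(t_{i-1},t_i]$. With $a_j=\sin(\pi j/J)$ and $q_J=\sum_{j=1}^J(a_j-a_{j-1})^2$, set
\begin{equation}\label{pre}
R_i=\frac{2J}{\delta_N(J-q_J)}\Big[\Big(\sum_ja_j\tilde r_{i,j}\Big)^2-\frac{q_J}{2(J-1)}\sum_j\tilde r_{i,j}^2\Big].
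\end{equation}

\begin{corollary}\label{cn}
Under Assumptions \ref{A1} and \ref{A3}, Theorems \ref{main} and \ref{coef} hold for the symmetric (LS) filter fitted to (\ref{pre}), with $v=2(\nu+\pi^2V_\eta/c)^2$. In particular, $PSRV_N$ estimates $\langle\nu,\nu\rangle_T$ at rate $n^{1/8}$ without asymptotic bias.
\end{corollary}
\begin{proof} See Appendix A.\end{proof}

This is the rate of Li et al.\ (2022). The constant $c$ must be chosen, but it affects only the variance.

\subsection{Comparison with bias correction}

A single fit uses one window for the whole sample. As Clinet and Potiron (2018) did for the MA(1) likelihood, one can adapt to local conditions by splitting the sample.

\begin{corollary}\label{split}
Let Assumption \ref{A1} hold with $\xi>0$ and $\chi$ continuous, and let $\rho:=\chi/\sqrt{\nu\xi}$ take values in $(-1,1)$. Fit the asymmetric (LS) filter to squared returns separately on a fixed number of equal subintervals, and add up the resulting PSRVs. The error of this estimator of $\langle\nu,\nu\rangle_T$, multiplied by $\delta_N^{-1/4}$, converges stably to a centered mixed normal law. As the number of subintervals grows, the variance of this law tends to
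\[
8\sqrt2\int\nu\,\xi^{3/2}\sqrt{1-\rho^2}\,dt .
\]
\end{corollary}
\begin{proof} See Appendix A.\end{proof}

In the same normalization, the estimator of Vetter (2015) with window constant $\kappa$ has variance
\[
\int\Big(\frac{48\nu^4}{\kappa^3}+\frac{12\nu^2\xi}{\kappa}+\frac{151}{70}\kappa\,\xi^2\Big)dt\ \ge\ 12.08\int\nu\,\xi^{3/2}dt .
\]
Since $8\sqrt2<11.32$, the uncorrected PSRV on a fine enough partition has a smaller asymptotic variance than that estimator with its infeasible best window. For $\rho=-0.8$ the ratio is below $0.57$.

\section{Conclusions}\label{concl}

Toscano and Recchioni found that overlapping windows of the right length remove the bias of the PSRV. For exponential windows, the right length is the one that minimizes the forecast loss, so it can be found without a model or a pilot estimate. The resulting PSRV is rate-optimal and asymptotically centered. The same argument identifies what a GARCH(1,1) fit measures on high-frequency data.

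Our results are asymptotic and we report no simulations. We do not treat jumps, and we prove no lower bound for the variance constants.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item A\"it-Sahalia, Y., Fan, J. and Li, Y. (2013). The leverage effect puzzle: disentangling sources of bias at high frequency. \emph{J. Financial Economics} 109.
\item A\"it-Sahalia, Y., Mykland, P. and Zhang, L. (2005). How often to sample a continuous-time process in the presence of market microstructure noise. \emph{Rev. Financial Studies} 18.
\item Barndorff-Nielsen, O. and Veraart, A. (2009). Stochastic volatility of volatility in continuous time. CREATES Research Paper.
\item Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31.
\item Clinet, S. and Potiron, Y. (2018). Efficient asymptotic variance reduction when estimating volatility in high frequency data. \emph{J. Econometrics} 206.
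\item Figueroa-L\'opez, J. and Li, C. (2020). Optimal kernel estimation of spot volatility of stochastic differential equations. \emph{Stoch. Process. Appl.} 130.
\item Fornari, F. and Mele, A. (2006). Approximating volatility diffusions with CEV-ARCH models. \emph{J. Econ. Dyn. Control} 30.
\item Foster, D. and Nelson, D. (1996). Continuous record asymptotics for rolling sample variance estimators. \emph{Econometrica} 64.
\item Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. \emph{Stoch. Process. Appl.} 97.
\item Jacod, J., Li, Y., Mykland, P., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stoch. Process. Appl.} 119.
\item Jacod, J. and Protter, P. (2012). \emph{Discretization of Processes}. Springer.
\item Jacod, J. and Shiryaev, A. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
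\item Jensen, A. T. and Lange, T. (2010). On convergence of the QMLE for misspecified GARCH models. \emph{J. Time Series Econometrics} 2.
\item Li, Y., Liu, G. and Zhang, Z. (2022). Volatility of volatility: estimation and tests based on noisy high frequency data with jumps. \emph{J. Econometrics} 229.
\item Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.
\item Livieri, G. and Palmari, G. (2026). Proper-score observation-driven filters: tracking efficiency, estimation, and continuous-time limits. arXiv:2608.02828.
\item Muth, J. (1960). Optimal properties of exponentially weighted forecasts. \emph{J. Amer. Statist. Assoc.} 55.
\item Nelson, D. (1990). ARCH models as diffusion approximations. \emph{J. Econometrics} 45.
\item Nelson, D. and Foster, D. (1994). Asymptotic filtering theory for univariate ARCH models. \emph{Econometrica} 62.
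\item Patton, A. (2011). Volatility forecast comparison using imperfect volatility proxies. \emph{J. Econometrics} 160.
\item Rei{\ss}, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Ann. Statist.} 39.
\item Sanfelici, S., Curato, I. and Mancino, M. E. (2015). High-frequency volatility of volatility estimation free from spot volatility estimates. \emph{Quant. Finance} 15.
\item Sentana, E. (1995). Quadratic ARCH models. \emph{Rev. Econ. Studies} 62.
\item Toscano, G., Livieri, G., Mancino, M. E. and Marmi, S. (2022). Volatility of volatility estimation: central limit theorems for the Fourier transform estimator and empirical study of the daily time series stylized facts. arXiv:2112.14529.
\item Toscano, G. and Recchioni, M. C. (2020). Bias-optimal vol-of-vol estimation: the role of window overlapping. arXiv:2004.04013.
\item Vetter, M. (2015). Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. \emph{Bernoulli} 21.
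\item Wang, C. D. and Mykland, P. (2014). The estimation of leverage effect with high-frequency data. \emph{J. Amer. Statist. Assoc.} 109.
\item Wang, Y. (2002). Asymptotic nonequivalence of GARCH models and diffusions. \emph{Ann. Statist.} 30.
\item Wu, Y. and He, P. (2024). The continuous-time limit of quasi score-driven volatility models. arXiv:2409.14734.
\item Xiu, D. (2010). Quasi-maximum likelihood estimation of volatility with high frequency data. \emph{J. Econometrics} 159.
\end{list}}

\appendix
\section{Proofs}

Dividing time by $T$ and $p$ by $\sqrt T$, we may take $T=1$. The letters $c,C$ denote positive constants. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\epsilon>0$, with probability tending to one, $|X|\le N^\epsilon Y$ holds \emph{simultaneously} for all values of the free indices and parameters.

If $k\in\mathbb L^2$ is progressively measurable, then
\begin{equation}\label{F}
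N\int_{t_{i-1}}^{t_i}k\,dt\quad\text{and}\quad k^N_i:=NE_{i-1}\int_{t_{i-1}}^{t_i}k\,dt\quad\text{both converge to }k\text{ in }\mathbb L^2 .
\end{equation}
Indeed, both maps are contractions, and the claim is clear for the dense set of bounded continuous adapted processes. Let $M^p=\int_0^\cdot\sqrt\nu\,dW$. By the Kunita--Watanabe decomposition, the bracket of a square-integrable martingale with $W$, $M$ or $M^p$ has a density in $\mathbb L^2$, to which (\ref{F}) applies.

\subsection*{Lemma \ref{sq}}
\begin{proof}
Let $n_i=\sqrt N\Delta W_i$. By the Burkholder inequality, $u_i=\nu_{i-1}(n_i^2-1)+O(N^{-1/2})$ in every conditional $L^q$ norm. This gives (a), with
\begin{equation}\label{v2}
E_{i-1}\varepsilon_i^2=2\nu_{i-1}^2+O(N^{-1/2}),
\end{equation}
and the first part of (b). With integrals over $(t_{i-1},t_i]$,
\[
b_i=O(N^{-1})+2NE_{i-1}\Big[\Delta M^p_i\int(\mu-\mu_i^N)dt\Big].
\]
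By Cauchy--Schwarz, $E\sum b_i^2\le C/N+C\|\mu-\mu^N\|^2_{\mathbb L^2}\to0$. Similarly, if $d\langle W,K\rangle=k\,dt$, then
\[
E_{i-1}[\varepsilon_i\Delta K_i]=2N\nu_{i-1}E_{i-1}\int(W(t)-W_{i-1})(k-k_i^N)dt+O(N^{-1/2})\big(E_{i-1}(\Delta K_i)^2\big)^{1/2}.
\]
So the expectation in (c) is at most $C\|k-k^N\|^2_{\mathbb L^2}+C/N\to0$.

For (d), Girsanov's theorem allows us to assume $\mu=0$. Let $c\le\nu\le C$ and $x>0$. For $s\in[0,1]$ put $Y_s=\sqrt N(p(t_{i-1}+s/N)-p_{i-1})$ and $\tau_s=1+x-s$. It\^o's formula shows that $\tau_s^{-c/(2C)}\exp(-Y_s^2/(2C\tau_s))$ is a supermartingale. Hence $P(R_i\le x)\le e^{1/(2C)}x^{c/(2C)}$, and a union bound gives (d).
\end{proof}

\subsection*{Proposition \ref{echo}}
\begin{proof}
We have $k_N\Delta\hat\nu_i=R_i-R_{i-k_N}=\varepsilon_i-\varepsilon_{i-k_N}+O(N^{-1/4})$ in $L^2$. The variables $\varepsilon_i\varepsilon_{i-k_N}$ and $\varepsilon_i^2-E_{i-1}\varepsilon_i^2$ are martingale differences bounded in $L^2$. By (\ref{v2}), $N^{-1}\sum(k_N\Delta\hat\nu_i)^2\to4\int\nu^2dt$, and $k_N^2/N\to\kappa^2$.
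\end{proof}

\subsection*{Lemma \ref{ident}}
\begin{proof}
Write $d,w,z$ for the values at $i-1$. The increments of $d+w$ and $w$ are $m_i-\lambda w$ and $\alpha I_i-\lambda w$. Since $d^2+2dw=(d+w)^2-w^2$,
\[
\Delta(d^2+2dw)_i=m_i^2-(\alpha I_i)^2+2(d+\beta w)m_i-2\alpha\beta wI_i-2\lambda wd .
\]
Likewise, $\Delta(dz)_i=(\beta z+r_i)(m_i-\alpha I_i)+dr_i-\lambda zd$. Substitute $d=I_i-u_i$ in the last term of each equation.
\end{proof}

\subsection*{Auxiliary lemmas}

Assumptions \ref{A1} and \ref{A2} are now in force. Put
\[
\zeta_i=(\sqrt N\Delta M_i,\ \sqrt N\Delta M_i^p,\ \varepsilon_i),\qquad
Z_i=(\sqrt N\Delta\nu_i,\ \sqrt Nr_i,\ u_i)=\zeta_i+O(N^{-1/2}).
\]
The $\zeta_i$ are martingale differences with bounded conditional moments of all orders. By (\ref{F}) and Assumption \ref{A2}(a),(c),
\begin{equation}\label{Gam}
\Gamma_i^N:=E_{i-1}\zeta_i\zeta_i^\top\ \to\ \Gamma:=\begin{pmatrix}\xi&\chi&0\\ \chi&\nu&0\\0&0&v\end{pmatrix}\quad\text{in }\mathbb L^2 .
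\end{equation}
The first lemma lets us bound martingale sums at the data-dependent point $\hat\vartheta$.

\begin{lemma}\label{unif}
Let $\varsigma_i$ be martingale differences with $E_{i-1}|\varsigma_i|^q\le C_q$ for all $q$. Let $a_i(\vartheta)$ be $\mathcal F_{t_{i-1}}$-measurable, with supremum and Lipschitz constant on $\Theta_N$ both $\prec N^C$. Then
\[
\sum_ia_i(\vartheta)\varsigma_i\prec N^{-2}+\Big(\sum_ia_i(\vartheta)^2\Big)^{1/2},
\]
uniformly in $\vartheta$ and over polynomially many such families.
\end{lemma}
\begin{proof}
Fix $\vartheta$ and $x>0$, and stop the sum just before $\sum a_i^2$ exceeds $x^2$. This stopping rule is predictable. By the Burkholder--Rosenthal inequality, the stopped sum has $L^q$ norm at most $C_qx$. It therefore exceeds $N^\epsilon x$ with probability $O(N^{-q\epsilon})$. Take $q$ large and use a union bound over the families, over dyadic $x\in[N^{-2},N^{C+2}]$ and over a net of $\Theta_N$ of mesh $N^{-C-5}$. Since $\varsigma_i\prec1$, the Lipschitz bound extends the result from the net to $\Theta_N$.
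\end{proof}

Put $\tau=N^{-1/10}$, and let $\bar h=\max(h,\tau)$ under (QL) and $\bar h=h$ under (LS). Because $\beta\in[0,1]$, the quantities $h_i,d_i,w_i,z_i,\phi(\bar h_i),\phi'(\bar h_i)$ and their products satisfy the size and Lipschitz conditions of Lemma \ref{unif}. The lemma also gives, uniformly in $\beta$ and $a<i$,
\begin{equation}\label{ew}
\sum_{a<j\le i}\beta^{i-j}Z_j\prec\min(i-a,\,1/\lambda)^{1/2}.
\end{equation}

The next lemma locates the global minimizer. All quantities in it are evaluated at $\hat\vartheta$, and $\phi_i:=\phi(h_{i-1})$.

\begin{lemma}\label{loc}
The variables $\sqrt N\lambda$, $(\sqrt N\lambda)^{-1}$, $\psi$, $N\omega$ and $N\theta$ are $O_P(1)$, and $d_i,w_i,z_i\prec N^{-1/4}$. With probability tending to one,
\begin{equation}\label{foc}
\sum_i\phi_iI_iw_{i-1}=0,\qquad \sum_i\phi_iI_iz_{i-1}=0\quad\text{(the latter for the asymmetric filter)},
\end{equation}
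and, with $x_i=(1,-h_{i-1})$ and the fitted path held fixed,
\begin{equation}\label{reg}
(\omega,\theta)=\operatorname*{arg\,min}_{y\in\mathcal C}\sum_i\phi_i\,(\Delta h_i-\psi r_i-y\cdot x_i)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Inequalities below hold with probability tending to one.

\medskip\noindent\textbf{I) The fitted path is close to $\nu$ on average.}
Let $D(\nu,h)=\int_\nu^h(x-\nu)\phi(x)dx$ and $\Psi(\nu,h)=\int_\nu^h\phi(x)dx$, so that
\[
L(R_i,h)-L(R_i,\nu_{i-1})=D(\nu_{i-1},h)-u_i\Psi(\nu_{i-1},h).
\]
Under (QL), $D=\nu/h-1-\log(\nu/h)$ and $\Psi=1/\nu-1/h$. For both losses,
\[
\Psi(\nu,\bar h)^2\le C\tau^{-1}D(\nu,\bar h),\qquad D(\nu,\bar h)\ge c\min\big(1,(\nu-h)^2\big).
\]
Consider $0<h<\tau$ under (QL). The function $L(R,\cdot)$ decreases up to $R$, where it equals $1+\log R$, and then increases. By Assumption \ref{A2}(d), $L(R_i,h)\ge L(R_i,\tau)-C\log N$. Also $D(\nu,\tau)\ge c/\tau$. So in all cases $L(R_i,h)\ge L(R_i,\bar h)-\frac14D(\nu_{i-1},\bar h)$.

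Put $S(\vartheta)=\sum_{i<N}D(\nu_i,\bar h_i)$. Lemma \ref{unif} and the bound $\sum b_i^2\le C$ give, uniformly on $\Theta_N$,
\[
\mathcal L(\vartheta)-\sum_iL(R_i,\nu_{i-1})\ \ge\ \tfrac34S-O_\prec\big(1+(S/\tau)^{1/2}\big)\ \ge\ \tfrac12S-N^{1/5}.
\]
Now take the point $\omega=\theta=\psi=0$, $\alpha=N^{-1/2}$, $h_0=\nu_0$. For every $\vartheta$,
\begin{equation}\label{drec}
d_i=\beta d_{i-1}+\Delta\nu_i-\psi r_i-\alpha u_i-\omega+\theta\nu_{i-1}.
\end{equation}
At that point, therefore, $Ed_i^2\le CN^{-1/2}$ and $d_i\prec N^{-1/4}$, so the excess loss is at most $C\sum d_i^2+O_\prec(N^{1/4})=O_P(N^{1/2})$. Comparing the two bounds shows that, at $\hat\vartheta$,
\begin{equation}\label{orac}
S=O_P(N^{1/2}),\qquad\text{and hence}\qquad \sum_{i<N}\min(1,d_i^2)=O_P(N^{1/2}).
\end{equation}

\medskip\noindent\textbf{II) The terms driving (\ref{drec}) cannot cancel at any scale.}
For dyadic $k\le N^{3/4}$ and $0\le a<N-k$, let
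\[
H_a=\Big(k^{-1/2}\sum_{i=a+1}^{a+k}Z_i,\ \ 1,\ \ k^{-1}\sum_{i=a+1}^{a+k}\nu_{i-1}\Big)\in\mathbb R^5 .
\]
By (\ref{ew}), $H_a\prec1$. Up to $O_\prec(N^{-1/8})$, we may replace $Z_i$ by $\zeta_i$ and the last coordinate by $\nu_a$. The matrices
\[
k^{-1}\Big(\sum\zeta_i\Big)\Big(\sum\zeta_i\Big)^{\!\top}-k^{-1}\sum\Gamma_i^N\qquad\text{and}\qquad k^{-1/2}\Big(\sum\zeta_i\Big)(1,\nu_a)
\]
have zero $E_a$-mean, are $\mathcal F_{t_{a+k}}$-measurable and are bounded in $L^2$. Their averages over $a$ have second moment $O(k/N)$, which sums to $o(1)$ over dyadic $k$. Thus, uniformly in $k$, $N^{-1}\sum_aH_aH_a^\top$ converges in probability to the block-diagonal matrix with blocks $\int\Gamma dt$ and $\int(1,\nu)^\top(1,\nu)dt$. This matrix is positive definite on $\Omega_0$, where $\nu$ is not constant. Since $H_a\prec1$, the limit is unchanged if we discard any $O_P(N^{19/20})$ values of $a$.

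Summing (\ref{drec}) over a block gives
\[
d_{a+k}-d_a+\lambda\sum_{i=a}^{a+k-1}d_i=\big(\sqrt{k/N},\,-\psi\sqrt{k/N},\,-\alpha\sqrt k,\,-k\omega,\,k\theta\big)\cdot H_a .
\]
Suppose that $\lambda k\le1$ and that $|d_i|\le2$ on all but $O_P(N^{19/20})$ of the blocks $[a,a+k]$. Square the identity and average over the remaining blocks. By (\ref{orac}),
\begin{equation}\label{star}
\frac kN(1+\psi^2)+k\alpha^2+k^2(\omega^2+\theta^2)=O_P(N^{-1/2}).
\end{equation}
Since $\lambda=\alpha+\theta$, this implies
\begin{equation}\label{star2}
\lambda k=O_P(k^{1/2}N^{-1/4}).
\end{equation}

\medskip\noindent\textbf{III) The window has the right order.}
Call $i<N$ bad if $|d_i|>1$, and good otherwise. By (\ref{orac}) there are $O_P(N^{1/2})$ bad indices. So II) applies with $k$ the largest dyadic integer not exceeding $\min(1/\lambda,N^{9/20})$. Then (\ref{star2}) gives $\lambda k\to0$, which forces $k\ge N^{9/20}/2$. By (\ref{star}),
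\[
|\psi|+\sqrt N\alpha=O_P(N^{1/40}),\qquad \omega+|\theta|=O_P(N^{-7/10}).
\]
Let $i_0=O_P(N^{1/2})$ be the first good index. Every later index follows a good one by at most $O_P(N^{1/2})$ steps. Iterating (\ref{drec}) from that good index and using (\ref{ew}), we obtain
\[
|d_i|\le1+O_\prec(N^{1/40-1/4}+N^{-1/5})\le2,\qquad i\ge i_0 .
\]
Only the blocks with $a<i_0$ now need to be discarded. So II) applies again, with $k$ the largest dyadic integer not exceeding $\min(1/\lambda,N^{3/4})$. The first term of (\ref{star}) gives $k=O_P(N^{1/2})$, whence $\lambda k>1/2$. Then (\ref{star2}) gives $N^{1/2}/k=O_P(1)$. We conclude that
\begin{equation}\label{mid}
(\sqrt N\lambda)^{\pm1}=O_P(1),\qquad\psi=O_P(1),\qquad\omega+|\theta|=O_P(N^{-3/4}).
\end{equation}

\medskip\noindent\textbf{IV) The initial value.}
By (\ref{drec}), (\ref{ew}) and (\ref{mid}), $d_i=\beta^id_0+O_\prec(N^{-1/4})$. Since $\beta^i(\nu_i-\nu_0)\prec N^{-1/4}$,
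\[
h_i=\beta^ih_0+(1-\beta^i)\nu_i+O_\prec(N^{-1/4}).
\]
For $i\le1/\lambda$ we have $h_i\ge h_0/4-1$. As $D(\nu,h)\to\infty$ when $h\to\infty$, (\ref{orac}) gives $h_0=O_P(1)$. Under (QL) we also have $\bar h_i\le h_0+C\lambda i+2\tau$ and $D(\nu,h)\ge c/h-C$. Summing over $i\le1/\lambda$ yields $\lambda S\ge-c\log(h_0+2\tau)-C$, so $1/h_0=O_P(1)$. For both losses, then, $h_i=\bar h_i$ for all $i$, and $\max_i\phi_i^{\pm1}=O_P(1)$.

Moving $h_0$ towards $\nu_0$ is feasible and cannot lower the loss. Since $\partial h_i/\partial h_0=\beta^i$, Lemma \ref{unif} gives
\[
0\ \ge\ d_0\sum_i\phi_i\beta^{i-1}I_i=d_0^2\sum_i\phi_i\beta^{2(i-1)}+|d_0|\,O_\prec(N^{1/4}).
\]
The last sum is of exact order $N^{1/2}$. Hence $d_0\prec N^{-1/4}$ and $d_i\prec N^{-1/4}$. By (\ref{ew}), also $w_i,z_i\prec N^{-1/4}$.

\medskip\noindent\textbf{V) The drift coefficients.}
Use the coordinates $(\alpha,\psi,h_0,\omega,\theta)$. The only constraints that can now be active are $(\omega,\theta)\in\mathcal C$ and, for the symmetric filter, $\psi=0$. This proves (\ref{foc}). For a sequence $s$, write $\mathcal S(s)=\sum_i\phi_iI_is_{i-1}$. Then $\mathcal S$ vanishes on $w$, on $\psi z$ and on $(\beta^i)$.

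Let $\hat y=(\omega,\theta)$ and $q_i=\nabla_{(\omega,\theta)}h_i=\sum_{j\le i}\beta^{i-j}x_j$. Optimality gives $\mathcal S(q)\cdot(y-\hat y)\le0$ for all $y\in\mathcal C$. Taking $y=0$ and $y=2\hat y$ shows that $\mathcal S(\hat y\cdot q)=0$. Summing $h_j-\beta h_{j-1}=\Delta h_j+\lambda h_{j-1}$ with weights $\beta^{i-j}$, we find
\[
\lambda q_i=\big(1-\beta^i,\ \ -h_i+\beta^ih_0+w_i+\psi z_i+\hat y\cdot q_i\big).
\]
Therefore
\[
\alpha\lambda\,\mathcal S(q)=\sum_i\phi_i\,\alpha I_i\,x_i=\sum_i\phi_i(\Delta h_i-\psi r_i-\hat y\cdot x_i)\,x_i .
\]
The inequality for $\mathcal S(q)$ is thus the optimality condition of the convex problem (\ref{reg}).

The matrix $N^{-1}\sum\phi_ix_ix_i^\top$ converges to a positive definite limit. Recall that $\phi_ix_i=f(h_{i-1})$. By Taylor's formula, the bound $\Delta h_i\prec N^{-1/2}$ and Lemma \ref{unif},
\begin{equation}\label{BN}
\sum_if(h_{i-1})(\Delta h_i-\psi r_i)=\int_{\nu(0)}^{\nu(1)}f(x)dx-\frac12\sum_if'(h_{i-1})(\Delta h_i)^2-\psi\int f(\nu)dp+o_P(1).
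\end{equation}
By (\ref{mid}), $\sum(\Delta h_i)^2=O_P(1)$, so (\ref{BN}) is $O_P(1)$. Comparing $\hat y$ with $y=0$ in (\ref{reg}) gives $N\hat y=O_P(1)$.
\end{proof}

Near the minimizer, $(d,w,z)$ follows a linear recursion. For a deterministic pair $\pi=(g,\psi)$, define $X_0=0$ and
\begin{equation}\label{X}
\Delta X_i=-gN^{-1/2}AX_{i-1}+N^{-1/4}B\zeta_i,\qquad
A=\begin{pmatrix}1&0&0\\-1&1&0\\0&0&1\end{pmatrix},\quad
B=\begin{pmatrix}1&-\psi&-g\\0&0&g\\0&1&0\end{pmatrix}.
\end{equation}
Define $\xi_\pi,\chi_\pi,v_\pi,\Sigma(\pi)$ like $\xi_*,\chi_*,v_*,\Sigma$, with $\pi$ in place of $\pi_*:=(g_*,\psi_*)$. For $g>0$, the equation $g(AQ+QA^\top)=B\Gamma B^\top$ has the unique solution
\begin{equation}\label{Q}
Q=\frac1{4g}\begin{pmatrix}2(\xi_\pi+v_\pi)&\xi_\pi-v_\pi&2\chi_\pi\\ \xi_\pi-v_\pi&\xi_\pi+v_\pi&\chi_\pi\\ 2\chi_\pi&\chi_\pi&2\nu\end{pmatrix}.
\end{equation}
Let $\mathcal K$ be a compact rectangle in $(0,\infty)\times\mathbb R$.

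\begin{lemma}\label{avg}
Let $(a_i)$ converge to $a$ in $\mathbb L^2$, and let $\Pi$ be a homogeneous polynomial of degree $1$ or $3$. For each $t$, in probability and uniformly in $\pi\in\mathcal K$,
\[
\frac1N\sum_{i\le Nt}a_i\,\Pi(X_{i-1})\to0,\qquad \frac1N\sum_{i\le Nt}a_iX_{i-1}X_{i-1}^\top\to\int_0^taQ\,ds .
\]
\end{lemma}
\begin{proof}
The matrix $(\mathrm{Id}-gN^{-1/2}A)^j$ and each of its $g$-derivatives are $O(e^{-cj/\sqrt N})$. By Burkholder's inequality, $X_i$ and its derivatives in $\pi$ are bounded in every $L^q$. So are their suprema over $\mathcal K$, by integration in $g$ and because $X_i$ is affine in $\psi$. The sums therefore have $O_P(1)$ Lipschitz constants, and we may fix $\pi$. By Cauchy--Schwarz we may replace $(a_i)$ by a process that is constant in time on finitely many deterministic intervals. It then suffices to treat $a_i\equiv1$, for all $t$.

Let $\Pi$ be homogeneous of degree $k\le3$. Expand $\Pi(X_i)-\Pi(X_{i-1})$ by Taylor's formula, sum over $i\le Nt$ and divide by $\sqrt N$. The telescoping sum, the martingale terms and the remainder are $O_P(N^{-1/4})$. What is left is
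\[
\frac gN\sum_{i\le Nt}\nabla\Pi(X_{i-1})\cdot AX_{i-1}=\frac1{2N}\sum_{i\le Nt}\operatorname{tr}\big(\nabla^2\Pi(X_{i-1})\,B\Gamma_i^NB^\top\big)+o_P(1).
\]
On homogeneous polynomials of degree $k$, the map $\Pi\mapsto\nabla\Pi\cdot Ax$ is $k$ times the identity plus a nilpotent map, so it is invertible. For $k=1$ the sum on the right vanishes, which proves that case. For $k=2$ we use (\ref{Gam}) and obtain $Q$. For $k=3$ the right side tends to zero by the case $k=1$, applied with the entries of $\Gamma^N_i$ as $a_i$.
\end{proof}

\begin{lemma}\label{clt}
With $X=X_{i-1}(\pi)$ and $\zeta=\zeta_i$ in the summand, define
\[
U_N(\pi)=\frac1{\sqrt N}\sum_i\phi(\nu_{i-1})
\begin{pmatrix}2(X^1+X^2)(\zeta^1-\psi\zeta^2)+2gX^2\zeta^3\\[2pt] X^3(\zeta^1-\psi\zeta^2+g\zeta^3)+X^1\zeta^2\end{pmatrix},
\]
where superscripts denote coordinates. Then $\sup_{\mathcal K}(|U_N|+|\nabla U_N|)=O_P(1)$. If $\pi_N\to\pi_*$ in probability, then $U_N(\pi_N)\to MN(0,\Sigma)$ stably.
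\end{lemma}
\begin{proof}
$U_N$ is a polynomial in $\psi$. Its coefficients and their $g$-derivatives are martingale sums bounded in $L^2$. This proves the first claim.

Fix $\pi$ and call the summands $\upsilon_i$. We apply Theorem IX.7.28 of Jacod and Shiryaev (2003). It says that a sum of martingale differences converges stably to $MN(0,F_1)$ if, in probability and for each $t$:
\begin{itemize}
\item[(i)] $\sum_{i\le Nt}E_{i-1}\upsilon_i\upsilon_i^\top\to F_t$, with $F$ continuous;
\item[(ii)] $\sum_iE_{i-1}|\upsilon_i|^4\to0$;
\item[(iii)] $\sum_{i\le Nt}E_{i-1}[\upsilon_i\Delta K_i]\to0$ for every square-integrable martingale $K$.
\end{itemize}
The sum in (ii) has mean $O(1/N)$. For (iii), the array $\sqrt NE_{i-1}[\zeta_i\Delta K_i]$ converges in $\mathbb L^2$: its first two coordinates by (\ref{F}), and the third by Assumption \ref{A2}(c). So (iii) is the degree-one case of Lemma \ref{avg}. The same lemma gives (i), where the entries of $dF/dt$ are $\phi^2$ times
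\begin{align*}
(1,1):&\quad 4(Q_{11}+2Q_{12}+Q_{22})\xi_\pi+4Q_{22}v_\pi,\\
(1,2):&\quad 2(Q_{13}+Q_{23})\xi_\pi+2(Q_{11}+Q_{12})\chi_\pi+2Q_{23}v_\pi,\\
(2,2):&\quad Q_{33}(\xi_\pi+v_\pi)+2Q_{13}\chi_\pi+Q_{11}\nu .
\end{align*}
By (\ref{Q}), $F_1=\Sigma(\pi)$.

Stable convergence for each fixed $\pi$ implies stable convergence at any $\mathcal F$-measurable $\pi$ with finitely many values. Approximate $\pi_*$ by such variables, and use the first claim and the continuity of $\Sigma(\cdot)$.
\end{proof}

\subsection*{Theorems \ref{main} and \ref{coef}}
\begin{proof}
Evaluate everything at $\hat\vartheta$, and $X$ at $\hat\pi=(\hat g,\hat\psi)$, where $\hat g=\sqrt N\lambda$. By Lemma \ref{loc}, $\hat\pi$ is tight in $(0,\infty)\times\mathbb R$. The vector $Y_i=(d_i,w_i,z_i)$ satisfies $Y_i\prec N^{-1/4}$ and
\begin{align}
\Delta Y_i&=-\lambda AY_{i-1}+N^{-1/2}B\zeta_i+O_\prec(N^{-1}),\label{dY}\\
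\Delta h_i&=\lambda d_{i-1}+N^{-1/2}\zeta_i'+O_\prec(N^{-1}),\qquad\zeta_i':=\hat\psi\zeta_i^2+\hat g\zeta_i^3 .\label{dh}
\end{align}
Comparing (\ref{dY}) with (\ref{X}) gives $Y_i-N^{-1/4}X_i\prec N^{-1/2}+N^{-1/4}e^{-\lambda i/2}$, so
\begin{equation}\label{YX}
\frac1N\sum_i|Y_i-N^{-1/4}X_i|^2\prec N^{-1}.
\end{equation}
In the sums involving $Y$ below, we may replace $Y$ by $N^{-1/4}X$, and smooth functions of $h_{i-1}$ by their values at $\nu_{i-1}$, at a cost $O_\prec(N^{-1/2})$. For martingale sums this follows from (\ref{YX}) and Lemma \ref{unif}. For the others it follows from (\ref{YX}) and Cauchy--Schwarz.

Call \emph{odd term} an $O_P(1)$ multiple of $N^{-5/4}\sum_ia_i\Pi(X_{i-1})$, with $a_i$ and $\Pi$ as in Lemma \ref{avg}. Every odd term is $o_P(N^{-1/4})$.

Multiply (\ref{I1}) and (\ref{I2}) by $\phi_i$ and sum over $i$; we use (\ref{I2}) only for the asymmetric filter. By (\ref{foc}), the terms containing $\tilde\lambda$ drop out. Three kinds of terms remain on the right.

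\medskip\noindent\textbf{I) Quadratic terms.}
The contribution of $\ell_i$ to $\sum\phi_im_i^2$ and $\sum\phi_ir_im_i$ is $O_\prec(N^{-1/2})$. Let $x,y\in\{\nu,p\}$. By It\^o's formula and Assumption \ref{A1},
\[
\sum_i\phi(\nu_{i-1})\Delta x_i\Delta y_i=\int\phi\,d\langle x,y\rangle+O_P(N^{-1/2}).
\]
Also $\phi_i=\phi(\nu_{i-1})-\phi'(\nu_{i-1})d_{i-1}+O_\prec(N^{-1/2})$. In the sum containing $\phi'$, Lemma \ref{unif} lets us replace $N\Delta x_i\Delta y_i$ by an entry of $\Gamma_i^N$, which leaves an odd term. Hence
\begin{equation}\label{quad}
\sum_i\phi_i\Delta x_i\Delta y_i=\int\phi\,d\langle x,y\rangle+o_P(N^{-1/4}).
\end{equation}

\medskip\noindent\textbf{II) Terms linear in $Y_{i-1}$.}
The martingale parts of $\Delta\nu_i$, $r_i$ and $u_i$ give $N^{-1/4}U_N(\hat\pi)+O_\prec(N^{-1/2})$. The drifts $\mu$ and $\tilde\mu$ give odd terms, by (\ref{F}). So does $\ell_i$, because $N\omega$ and $N\theta$ are $O_P(1)$. The contribution of $b_i$ is at most
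\[
C\lambda\Big(\sum_i|Y_i|^2\Big)^{1/2}\Big(\sum_ib_i^2\Big)^{1/2}=o_P(N^{-1/4}),
\]
since $\sum|Y_i|^2=O_P(N^{1/2})$ by (\ref{YX}) and Lemma \ref{avg}.

\medskip\noindent\textbf{III) Telescoping terms.}
Let $G_i=G(Y_i)$, where $G$ is the quadratic form $d^2+2dw$ or $dz$. Then $G_i\prec N^{-1/2}$, and summation by parts gives
\[
\sum_i\phi_i\Delta G_i=-\sum_i\phi'(h_{i-1})\,G_i\,\Delta h_i+O_\prec(N^{-1/2}).
\]
By (\ref{dY}) and (\ref{dh}),
\[
G_i\Delta h_i=\lambda G_{i-1}d_{i-1}+N^{-1/2}G_{i-1}\zeta_i'+N^{-1}\big(\nabla G(Y_{i-1})\cdot B\zeta_i\big)\zeta_i'+O_\prec(N^{-3/2}).
\]
After weighting and summing, the first term is an odd term of degree three. The second is $O_\prec(N^{-1/2})$ by Lemma \ref{unif}. In the third we replace $\zeta_i\zeta_i^\top$ by $\Gamma_i^N$, again by Lemma \ref{unif}, and obtain odd terms of degree one. So $\sum\phi_i\Delta G_i=o_P(N^{-1/4})$.

\medskip\noindent\textbf{IV) Conclusion.}
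We have shown that
\begin{align}
\sum_i\phi_i(\alpha I_i)^2&=\int\phi\,\xi_{\hat\pi}\,dt+N^{-1/4}U_N^1(\hat\pi)+o_P(N^{-1/4}),\label{E1}\\
\sum_i\phi_i\,r_i\,\alpha I_i&=\int\phi\,\chi_{\hat\pi}\,dt+N^{-1/4}U_N^2(\hat\pi)+o_P(N^{-1/4}),\label{E2}
\end{align}
the latter for the asymmetric filter. By (\ref{Gam}), the left sides equal $\hat g^2\int\phi v\,dt+o_P(1)$ and $o_P(1)$, respectively. Since $U_N(\hat\pi)=O_P(1)$, (\ref{E2}) gives $\hat\psi\to\psi_*$, and then (\ref{E1}) gives $\hat g\to g_*$.

Next, $\Delta h_i=\alpha I_i+\psi r_i+O_\prec(N^{-1})$. For every $\pi$ we have $\xi_\pi+2\psi\chi_\pi+\psi^2\nu=\xi$ and $\chi_\pi+\psi\nu=\chi$. Combining (\ref{quad})--(\ref{E2}),
\begin{align*}
N^{1/4}\Big(PSRV_N-\int\phi\,\xi\,dt\Big)&=U_N^1(\hat\pi)+2\hat\psi\,U_N^2(\hat\pi)+o_P(1),\\
N^{1/4}\Big(LEV_N-\int\phi\,\chi\,dt\Big)&=U_N^2(\hat\pi)+o_P(1),
\end{align*}
the latter again for the asymmetric filter. Lemma \ref{clt} now proves Theorem \ref{main}.

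The first three limits in Theorem \ref{coef} follow from $\hat\pi\to\pi_*$ and Lemma \ref{loc}. By (\ref{dh}) and (\ref{Gam}), $\sum f'(h_{i-1})(\Delta h_i)^2\to\int f'(\nu)(v_*+\psi_*^2\nu)dt$. It\^o's formula then shows that (\ref{BN}) converges to $\mathcal B$. The minimizer of a positive definite quadratic function over $\mathcal C$ is continuous in its coefficients, so (\ref{reg}) gives the last limit.
\end{proof}

\subsection*{Corollary \ref{qmle}}
\begin{proof}
Expand $\phi_i$ as in I) above and use Lemma \ref{unif} and (\ref{v2}). This gives
\[
\frac1N\sum_i\phi_iI_i^2=\frac1N\sum_i\big(\phi(\nu_{i-1})-\phi'(\nu_{i-1})d_{i-1}\big)\,2\nu_{i-1}^2+O_\prec(N^{-1/2})=2+o_P(N^{-1/4}),
\]
because the part containing $d_{i-1}$ is an odd term. The left side of (\ref{E1}) is therefore $2N\hat\alpha^2+o_P(N^{-1/4})$. Returning to a general $T$, the limiting variance is $\sqrt T\,\Sigma_{11}$, with $\phi=\nu^{-2}$, $v=2\nu^2$ and $g_*^2=V/(2T)$. This is the stated expression.
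\end{proof}

\subsection*{Corollary \ref{cn}}
\begin{proof}
We check Assumption \ref{A2}(a)--(c). Let $\eta_1,\dots,\eta_J$ be the noise variables of block $i$. The noise in $\sum_ja_j\tilde r_{i,j}$ is $-\sum_j(a_j-a_{j-1})\eta_j$, which has variance $q_JV_\eta$. Averaging (\ref{pre}) over the noise therefore removes it exactly. What remains is $N(\int s\,dp)^2+O(N^{-2})$ in every conditional $L^q$ norm. Here $s$ is the bounded step function on the block with values $\sqrt2a_j$, and $N\int s^2dt=1$. So (b) follows as in Lemma \ref{sq}.

Put $n_i=\sqrt N\int s\,dW$ and $e_i=-\sqrt{2N}\sum_j(a_j-a_{j-1})\eta_j$. The subtracted term in (\ref{pre}) fluctuates by $O(N^{-1/2})$, so in every conditional $L^q$ norm
\[
\varepsilon_i=(\sqrt{\nu_{i-1}}\,n_i+e_i)^2-\nu_{i-1}-Ee_i^2+O(N^{-1/2}).
\]
The variable $e_i$ is a sum of independent terms with coefficients $O(N^{-1/2})$. Its moments converge to those of a centered normal law with variance $\pi^2V_\eta/c$. This gives (a).

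The expectation in (c) is at most $C\,E[K(1)^2]$, so it suffices to treat a total set of martingales. Take $K=K'K''$, where $K'$ is a bounded martingale of the original filtration and $K''$ is a bounded martingale generated by finitely many noise variables. Setting these variables to zero changes finitely many $\varepsilon_i$, each by $O(N^{-1/2})$. We can then integrate out $K''$ and $e_i$. This leaves $K''_{i-1}\nu_{i-1}E_{i-1}[(n_i^2-1)\Delta K_i']$, which is bounded as in Lemma \ref{sq}.
\end{proof}

\subsection*{Corollary \ref{split}}
\begin{proof}
The proof of Theorem \ref{main} represents each error by a martingale sum over its own subinterval. These sums have zero conditional covariances. The proof of Lemma \ref{clt} thus applies to them jointly, and the variances add. As the partition is refined, uniformly in time,
\[
\psi_*\to\chi/\nu,\qquad \chi_*\to0,\qquad \xi_*,\,v_*\to\xi(1-\rho^2),\qquad g_*^2\to\xi(1-\rho^2)/(2\nu^2).
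\]
The integrand of $\Sigma_{11}+4\psi_*\Sigma_{12}+4\psi_*^2\Sigma_{22}$ therefore tends to $8\sqrt2\,\nu\,\xi^{3/2}\sqrt{1-\rho^2}$.
\end{proof}

\section{Spot vol-of-vol and feasible confidence intervals}

The terms containing $\tilde\lambda$ in Lemma \ref{ident} sum to zero over the whole sample, but not over a part of it. Keeping them gives local estimators. Let $k=\lfloor N^{3/4}\rfloor$. For a block $\mathcal I$ of $k$ consecutive indices, define at $\hat\vartheta$
\begin{gather*}
\hat\xi_{\mathcal I}=\frac1{k\delta_N}\sum_{i\in\mathcal I}\Big[(\Delta h_i)^2+2\tilde\lambda(w_{i-1}+\psi z_{i-1})I_i\Big],\\
\hat\chi_{\mathcal I}=\frac1{k\delta_N}\sum_{i\in\mathcal I}\Big[r_i\Delta h_i+\tilde\lambda z_{i-1}I_i\Big],\qquad
\hat v_{\mathcal I}=\frac1k\sum_{i\in\mathcal I}I_i^2 .
\end{gather*}
Cut the sample into consecutive blocks, dropping an incomplete last one. Let $\hat\Sigma$ be (\ref{Sigma}) with $(\xi,\chi,v,\nu,g_*,\psi_*)$ replaced by $(\hat\xi,\hat\chi,\hat v,h,\hat\alpha\delta_N^{-1/2},\hat\psi)$.

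\begin{proposition}
Under Assumptions \ref{A1} and \ref{A2}, for every $\epsilon>0$ and uniformly over blocks, $\hat\xi_{\mathcal I}$ and $\hat\chi_{\mathcal I}$ differ from the time averages of $\xi$ and $\chi$ over the block by $O_P(N^{-1/8+\epsilon})$. Moreover, $\hat\Sigma\to\Sigma$ in probability.
\end{proposition}
\begin{proof}
Take $T=1$. Add (\ref{I1}), $2\psi$ times (\ref{I2}), and $\psi^2r_i^2$. By Lemma \ref{loc}, the summand of $\hat\xi_{\mathcal I}$ equals $(\Delta\nu_i)^2$ plus three kinds of terms: multiples of $\zeta_i$ with coefficients $\prec N^{-3/4}$, increments of a sequence that is $\prec N^{-1/2}$, and remainders $\prec N^{-5/4}$. By Lemma \ref{unif}, they contribute
\[
\frac Nk\,O_\prec\big(k^{1/2}N^{-3/4}+N^{-1/2}+kN^{-5/4}\big)=O_\prec(N^{-1/8}).
\]
By the same lemma, $(N/k)\sum_{\mathcal I}(\Delta\nu_i)^2$ is within $O_\prec(k^{-1/2})$ of the block average of $\xi$. The argument for $\hat\chi_{\mathcal I}$ is identical, starting from (\ref{I2}). Likewise, $\hat v_{\mathcal I}$ is uniformly close to the block average of $E_{i-1}\varepsilon_i^2$. All these block averages are bounded and converge in $\mathbb L^2$ to $\xi$, $\chi$ and $v$. Together with Theorem \ref{coef} and $\max_i|d_i|\to0$, this gives $\hat\Sigma\to\Sigma$.
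\end{proof}

Since the convergence in Theorem \ref{main} is stable, the error of $PSRV_N$ divided by
\[
\delta_N^{1/4}\big(\hat\Sigma_{11}+4\hat\psi\hat\Sigma_{12}+4\hat\psi^2\hat\Sigma_{22}\big)^{1/2}
\]
is asymptotically standard normal. For the symmetric filter this uses the proxies only, so it also applies under noise. If $\xi$ is itself a continuous It\^o process with locally bounded coefficients, its block averages are within $O_P(N^{-1/8+\epsilon})$ of its values. Then $\hat\xi$ estimates the spot vol-of-vol uniformly at that rate, which supplies the missing input of rule (\ref{rule}).

\end{document}
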